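# The Price of Staying Safe: A Phase Transition in Constrained Trust Region Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained Trust Region Policy Optimization (C-TRPO) and its natural gradient version C-NPG add an entropic barrier of weight $\beta$ to the policy geometry. The resulting flow is safe and converges to the optimum for every $\beta>0$. We ask how fast its discrete iterates can converge while staying safe, and find a phase transition at $\beta_c=\lambda^\star/\Delta$, the Lagrange multiplier divided by the Lagrangian action gap. Suppose that the best unused action has positive cost advantage. Optimized over all step sizes, the safe rate is then $k^{-\beta/(\beta_c-\beta)+o(1)}$ below $\beta_c$, stretched exponential at $\beta_c$, and linear with an explicit factor above it. Below $\beta_c$, C-TRPO with radius $\delta$ stalls or loses strict safety at an optimality gap of order $\delta^{\beta/(2\beta_c-\beta)}$, even with exact advantages. Recovery with hysteresis restores a linear best-iterate rate for C-NPG at bounded cost regret.

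## 1 Introduction

Constrained Markov decision processes (CMDPs) model agents that maximize reward within a cost budget (Altman, 1999). When the agent acts while it learns, the budget should hold for every policy it visits.

Milosevic, Müller and Scherf (2025a) pursue this by changing the geometry of policy space. They add $\beta\phi(\text{slack})$ to the mirror function behind natural policy gradients, and use $\phi(x)=x\log x$ and $\beta=1$ in their benchmarks. They prove that the natural gradient flow stays safe and has no bias for any $\beta>0$, and they expect sufficiently small steps to inherit its safety.

This raises a question about the weight. *How fast can one move along the C-NPG direction without ever leaving the safe set, and how does the answer depend on $\beta$?* We answer it for tabular softmax policies with exact advantages.

**Related Work.** *Safe policy optimization* includes the trust region method of Achiam et al. (2017), the log-barrier method of Ni and Kamgarpour (2025), and a proximal variant of C-TRPO (Milosevic et al., 2025b). Primal-dual and augmented Lagrangian methods have last-iterate guarantees but allow infeasible iterates (Ding et al., 2023; Lu et al., 2026). For C-TRPO and C-NPG, Milosevic et al. (2025a) give one-step bounds and results on the flow. We know of no earlier threshold in $\beta$ or lower bound on their safe rate.

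*Hessian gradient flows* were studied by Alvarez et al. (2004) and discretized for linear constraints by Bomze et al. (2019). That gaps govern the exponential convergence of entropic paths is known for linear programs (Cominetti and San Martín, 1994) and for MDPs (Müller and Cayci, 2024).

*Constraint curvature* is a classical obstacle to long steps (Maratos, 1978). Interior methods can also stall at nonoptimal boundary points (Mascarenhas, 1997; Wächter and Biegler, 2000). Our mechanism belongs to this family. What we add is its threshold and its sharp rates.

**Rethinking the Safety Parameter.** Along the flow, the slack decays at rate $\lambda^\star/\beta$, and the probability of the best unused action decays at rate $\Delta$. A discrete step makes a cost error proportional to that probability. If $\beta<\lambda^\star/\Delta$, the slack vanishes faster than the error it has to absorb, so the steps must shrink.

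**Contributions.**

- In Section 3, we identify the critical weight and reduce the iteration near the optimum to two scalar recursions.
- In Section 4.1, we determine the optimal safe rate over all step-size sequences.
- In Sections 4.2 and 4.3, we find the order of the bias of C-TRPO and analyze recovery with hysteresis.
- In Section 4.4, we give a problem with two constraints on which no common weight allows a safe linear rate.

## 2 Background

Consider a finite CMDP with states $\mathcal S$, actions $\mathcal A$, kernel $P$, discount $\gamma$, reward $r$, and one cost $c$ with threshold $b$. Let $d_\pi$ be the normalized occupancy measure and $V_f(\pi)=f^\top d_\pi$. Like Milosevic et al. (2025a), we assume $d_\pi(s)>0$ for all $\pi$ and $s$. By compactness, these numbers are bounded away from zero.

Put $(Lv)(s,a)=v(s)-\gamma\sum_{s'}P(s'|s,a)v(s')$. The advantage is $A_f=A_f^\pi=f-Lv_f^\pi$, where $v_f^\pi(s)=\mathbb E_\pi[\sum_n\gamma^nf(s_n,a_n)\mid s_0=s]$. With this scaling (Kakade and Langford, 2002),
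$$V_f(\pi')-V_f(\pi)=d_{\pi'}^\top A_f^\pi. \tag{1}$$
We write $\langle f,g\rangle=\sum_{s,a}d_\pi(s,a)f(s,a)g(s,a)$, with norm $\|\cdot\|$.

The *slack* is $\sigma=b-V_c(\pi)$. The *gap* is $\varepsilon=V_r(\pi^\star)-V_r(\pi)$, where $\pi^\star$ is an optimal safe policy. A policy is *interior* if it has full support and $\sigma>0$. The *cost regret* of a sequence of policies is $\sum_k\max\{0,-\sigma_k\}$.

**Constrained Natural Policy Gradient.** For $\phi(x)=x\log x$, the Gramian of the safe geometry is
$$G_{\mathrm C}=G_{\mathrm K}+(\beta/\sigma)\nabla V_c\nabla V_c^\top,$$
where $G_{\mathrm K}$ is the Fisher matrix. For tabular softmax policies, $\nabla V_f=d_\pi A_f$ and $G_{\mathrm K}v=d_\pi w$ entrywise, where $w$ is $v$ centered under $\pi$ in each state. Solving $G_{\mathrm C}v=\nabla V_r$ gives the C-NPG step
$$\pi^+\propto\pi e^{\eta w},\qquad w=A_r-\lambda A_c,\qquad \lambda=\frac{\langle A_r,A_c\rangle}{\|A_c\|^2+\sigma/\beta}. \tag{2}$$
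It satisfies
$$\langle A_c,w\rangle=\lambda\sigma/\beta,\qquad \langle A_r,w\rangle=\|w\|^2+\lambda^2\sigma/\beta. \tag{3}$$

A *run* applies (2) with arbitrary step sizes $\eta_k>0$, and $t_k=\sum_{i<k}\eta_i$ is its elapsed time. It is *safe* if all iterates are interior, and *convergent* if $\varepsilon_k\to0$.

We use one result about the continuous-time limit of (2). From any interior policy, this flow exists for all time, remains interior, and converges to an optimal safe policy (Milosevic et al., 2025a, Theorems 4.4 and 4.5, based on Alvarez et al., 2004).

**Constrained Trust Region Policy Optimization.** C-TRPO chooses the step in (2) by backtracking. Define the surrogate slack
$$\hat\sigma=\sigma-\sum_{s,a}d_\pi(s)\pi^+(a|s)A_c(s,a).$$
Given $\delta>0$ and $\alpha\in(0,1)$, it takes $\eta=\alpha^i\sqrt{2\delta/\langle A_r,w\rangle}$ with the smallest integer $i\ge0$ for which $\hat\sigma>0$ and
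$$\sum_sd_\pi(s)\,\mathrm{KL}\big(\pi^+(\cdot|s)\,\|\,\pi(\cdot|s)\big)+\beta\Big(\hat\sigma\log\frac{\hat\sigma}{\sigma}-\hat\sigma+\sigma\Big)\le\delta. \tag{4}$$

## 3 A Critical Weight for the Safe Geometry

### 3.1 The Runner-Up Action

Suppose that the occupancy linear program has a unique solution $d^\star$, that the constraint is active, and that the support $B$ of $d^\star$ has $|\mathcal S|+1$ elements. Then $B$ is a nondegenerate optimal basis. In particular, the map $(N,v)\mapsto(Nc+Lv)|_B$ is invertible, and duality gives
$$r=\lambda^\star c-\Gamma+Lv^\star,\qquad\text{hence}\qquad \varepsilon=\lambda^\star\sigma+\Gamma^\top d_\pi. \tag{5}$$
Here $\lambda^\star>0$, and $\Gamma=-A^{\pi^\star}_{r-\lambda^\star c}$ is zero on $B$ and positive elsewhere.

**Assumption 3.1 (Nondegeneracy).** The conditions above hold. The minimum of $\Gamma_j$ over $j\notin B$ is attained at a unique state-action pair $j_0$, the *runner-up*, and $\kappa:=A_c^{\pi^\star}(j_0)\ne0$.

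This is the generic case when the constraint binds and $\pi^\star$ leaves some action unused. We assume it everywhere except in Section 4.4. Define
$$\Delta=\Gamma_{j_0},\qquad \omega=\frac{\lambda^\star}{\beta},\qquad \beta_c=\frac{\lambda^\star}{\Delta},\qquad \rho=\frac{\beta}{\beta_c}=\frac\Delta\omega .$$

### 3.2 One Step Near the Optimum

For $j=(s,a)\notin B$, let
$$x_j=\pi(a|s)\,e^{\ell(s)},\qquad \ell(s)=\mathrm{KL}\big(\pi^\star(\cdot|s)\,\|\,\pi(\cdot|s)\big).$$
Near $\pi^\star$ this is approximately the probability of the action. Write $x=x_{j_0}$. The *funnel* $\mathcal F_\iota$ consists of the interior policies with $\sigma+x\le\iota$ and $x_j\le\iota x$ for all $j\ne j_0$.

**Lemma 3.2 (Reduced dynamics).** *Fix $\bar\eta<\infty$ and let $\iota$ be small enough. For $\pi\in\mathcal F_\iota$ and $\eta\le\bar\eta$, we have $\varepsilon\asymp\sigma+x$, the ratios $x_j/x$ do not increase, and*
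$$x^+=x\,e^{-\eta(\Delta+O(\varepsilon))},\qquad \sigma^+=p\,\sigma-K\eta^2x, \tag{6}$$
*where $p=1-\eta(\omega+O(\varepsilon))$ and $K/\kappa\asymp1$. The surrogate $\hat\sigma$ has an expansion of the same form as $\sigma^+$.*

The term $K\eta^2x$ is absent from the flow. A straight step in the logits removes less probability from the runner-up than its linearization predicts. When $\kappa>0$, the remainder consumes slack.

## 4 Analysis

We now state the main results. The proofs are in the appendices. Implicit constants may depend on the CMDP, on $\beta$ and $\alpha$, and on the initial policy.

### 4.1 The Optimal Safe Rate

**Theorem 4.1 (Phase transition).** *Let $\kappa>0$. Each lower bound below holds for every convergent safe run. Each attainable rate is achieved by some safe run from every interior initial policy.*

| Weight | Lower bound | Attainable rate |
|---|---|---|
| $\beta<\beta_c$ | $k^{\rho/(1-\rho)}\varepsilon_k\to\infty$ | $\varepsilon_k=O\big((\log^2k/k)^{\rho/(1-\rho)}\big)$ |
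| $\beta=\beta_c$ | $\varepsilon_k\ge e^{-o(\sqrt k)}$ | $\varepsilon_k\le e^{-\Omega(\sqrt k/\log k)}$ |
| $\beta>\beta_c$ | $\liminf_k\varepsilon_k^{1/k}\ge q$ | $\varepsilon_{k+1}/\varepsilon_k\to q$ |

*Here $q$ is the unique solution in $(0,1)$ of $q=e^{-\rho(1-q)}$.*

The lower bounds cover every line search and every schedule of radii, including those designed with full knowledge of the CMDP. The factor $q$ coincides with the extinction probability of a Poisson branching process of mean $\beta/\beta_c$.

The flow ranks the weights in the opposite order. Its gap is $e^{-(\min\{\Delta,\omega\}+o(1))t}$, by the proof of Lemma A.2. So the flow is fastest exactly for the weights at which safe linear convergence is impossible.

**Corollary 4.2 (Constant steps).** *Fix an interior initial policy. If $\kappa<0$ or $\beta>\beta_c$, every sufficiently small constant step gives a safe, linearly convergent run. Otherwise, every sufficiently small constant step leads to an iterate with $\sigma\le0$.*

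### 4.2 The Bias of the C-TRPO Update

Backtracking does not reach even the slow rate of Theorem 4.1. It eventually spends a fixed fraction of the slack in each step, which makes the step sizes summable.

**Theorem 4.3 (C-TRPO bias).** *Let $\kappa>0$ and $\beta<\beta_c$.*

1. *C-TRPO is not a convergent safe run for any radius $\delta>0$ or any initial policy.*
2. *Fix an interior initial policy. As $\delta\to0$, the infimum of the gap over the iterates before the first non-interior one (over all iterates if there is none) is*
$$\Theta\big(\delta^{\beta/(2\beta_c-\beta)}\big).$$
3. *If the transitions do not depend on the action, then for small $\delta$ all iterates are interior. They converge to a policy on the constraint surface whose gap has this order.*

In the last case, recovery is never triggered and the bias is permanent.

### 4.3 Recovery with Hysteresis

Algorithm 1 of Milosevic et al. (2025a) responds to a violation by minimizing the cost until it falls to a level $b_{\mathrm H}<b$. We consider its constant-step version. It applies (2) while $\sigma>0$. Once $\sigma\le0$, it applies $\pi^+\propto\pi e^{-\eta A_c}$ until $V_c\le b_{\mathrm H}$, and then resumes (2).

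**Theorem 4.4 (Bounded cost regret).** *Let $\kappa>0$, $\beta<\beta_c$ and $\min_\pi V_c(\pi)<b_{\mathrm H}<b$. Suppose that no deterministic policy has cost exactly $b$. For any initial policy with full support and every sufficiently small $\eta$:*

1. *the first $k$ iterations contain $\Theta(\log k)$ recoveries;*
2. *the total cost regret is finite;*
3. *the best safe policy among the first $k$ iterates has gap $e^{-\Omega(k)}$, while $\limsup_k\varepsilon_k\ge\lambda^\star(b-b_{\mathrm H})$.*

*The constants here may also depend on $\eta$ and $b_{\mathrm H}$.*

Recovery escapes Theorem 4.1 because it moves in a different direction. It refills the slack, and the progress made against the runner-up survives.

### 4.4 Multiple Constraints

With several constraints, the direction is $w=A_r-\sum_i\lambda_iA_{c_i}$, where $\langle A_{c_i},w\rangle=\lambda_i\sigma_i/\beta_i$. The square of one slack can now take the place of $x$, and raising a common weight no longer helps.

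**Proposition 4.5 (Two constraints).** *Take one state, three actions, $R>2$, and*
$$c_1=(1,0,0),\quad b_1=\tfrac13,\qquad c_2=(1,0,1),\quad b_2=\tfrac23,\qquad r=c_1+Rc_2 .$$
*For every $\beta_1=\beta_2>0$, every convergent safe run satisfies $k^{1/(R-2)}\varepsilon_k\to\infty$.*

## 5 A Worked Example

Take one state, $r=(1,0,0.9)$, $c=(1,0,1)$ and $b=1/2$. Then $\pi^\star=(\frac12,\frac12,0)$, $\lambda^\star=1$, $\Delta=0.1$ and $\kappa=1/2$. Hence $\beta_c=10$.

At the recommended weight $\beta=1$, no safe run converges as fast as $k^{-1/9}$, and C-TRPO stalls at a gap of order $\delta^{1/19}$. At $\beta=5$ these become $k^{-1}$ and $\delta^{1/3}$. At $\beta=20$, suitable safe steps asymptotically multiply the gap by $q\approx0.203$ per iteration.

## 6 Conclusion and Outlook

The weight of the entropic barrier does not affect whether the flow is safe or optimal. It can, however, decide whether safe iterates converge polynomially or linearly, and the critical value comes directly from the dual linear program.

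Our results are asymptotic and concern exact advantages, tabular softmax policies and nondegenerate optima. The full phase diagram for several constraints, and the effects of sampling and function approximation, remain open.

## A Details on the Dynamics Near the Optimum

Below, $C$ is a positive constant that may change from line to line, and $\Theta(\cdot)$ denotes a positive quantity of the indicated order.

### A.1 Proof of Lemma 3.2

On $B$, set $y(s,a)=\log(\pi(a|s)/\pi^\star(a|s))+\ell(s)$, and let $z=(y,(x_j)_{j\notin B})$. In each state, $\pi$ is proportional to the vector with entries $\pi^\star e^y$ on $B$ and $x_j$ off $B$. Thus $z$ is a chart that is smooth up to the boundary $x_j=0$, and $z=0$ corresponds to $\pi^\star$.

Since $B$ is a basis, $d_\pi$ is an affine function of $\sigma$ and of its entries off $B$. With (5), this gives
$$|z|\asymp|\pi-\pi^\star|\asymp\varepsilon\asymp\sigma+\sum_jx_j$$
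for safe policies with small gap. Also $x_j\ge\pi(a|s)$, so $\varepsilon=O(\iota)$ on $\mathcal F_\iota$.

Let $h(t)=e^{-t}-1+t$, and let $\kappa_j=d^\star(s)A_c^{\pi^\star}(s,a)$ for $j=(s,a)\notin B$. The next lemma allows steps of any length.

**Lemma A.1.** *For interior $\pi$ with small gap, uniformly in $\eta>0$,*
$$x_j^+=x_je^{-\eta(\Gamma_j+O(\varepsilon))},\qquad |z^+-z|=O(\eta\varepsilon). \tag{7}$$
*If $|z^+|\le1$, then $\sigma^+$ and $\hat\sigma$ both have the form*
$$\big(1-\eta(\omega+O(\varepsilon))\big)\sigma-\sum_{j\notin B}\big(\kappa_j+O(\varepsilon)\big)h(\eta\Gamma_j)x_j+O(|z^+-z|^2). \tag{8}$$

*Proof.* Invertibility of the basis gives $\|A_c\|>0$ at $\pi^\star$. So $\lambda$ and $w$ in (2) are smooth near $\pi^\star$, where they equal $\lambda^\star$ and $-\Gamma$. Hence $\lambda=\lambda^\star+O(\varepsilon)$ and
$$\tilde w(s,a):=w(s,a)-\sum_{a'}\pi^\star(a'|s)w(s,a')=-\Gamma(s,a)+O(\varepsilon).$$
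In the chart, the step is exactly $y^+=y+\eta\tilde w|_B$ and $x_j^+=x_je^{\eta\tilde w_j}$. This proves (7).

Let $\dot z$ be the derivative of $z^+$ at $\eta=0$. Then
$$z^+-z=\eta\dot z+\big(0,(h(-\eta\tilde w_j)x_j)_j\big).$$
Since $0\le th'(t)\le2h(t)$ for $t\ge0$, we have $h(-\eta\tilde w_j)=(1+O(\varepsilon))h(\eta\Gamma_j)$.

Now apply Taylor's theorem to $V_c$ at $z$, on the convex set $\{|z|\le1,\ x_j\ge0\}$. By (3), its derivative along $\dot z$ is $\lambda\sigma/\beta$. By (1), $\partial_{x_j}V_c(0)=\kappa_j$. This proves (8) for $\sigma^+$. As a function of $z^+$, the surrogate has the same value and gradient at $z$, and a uniformly bounded Hessian. So (8) holds for it too. ∎

For $\eta\le\bar\eta$ we have $h(\eta\Gamma_j)\asymp\eta^2$. In the funnel, the terms $j\ne j_0$ in (8) are $O(\iota\eta^2x)$. The remainder is
$$O(\eta^2\varepsilon^2)=O(\eta\varepsilon)\sigma+O(\iota\eta^2x).$$
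For small $\iota$ this gives (6). The ratios $x_j/x$ do not increase, by (7). This proves Lemma 3.2. ∎

### A.2 Entering the Funnel

**Lemma A.2.** *Fix an interior $\pi_0$ and $\iota>0$. There are $T,\eta_0>0$ and a compact set of interior policies with the following property. A run with steps at most $\eta_0$ stays in this set up to and including the first $k$ with $t_k\ge T$, and then $\pi_k\in\mathcal F_\iota$. At that iterate, $x\le\iota\sigma$ if $\rho>1$, and $\sigma\le\iota x$ if $\rho<1$.*

*Proof.* The flow converges to $\pi^\star$. By (3) and (7), it satisfies $\dot x_j/x_j\to-\Gamma_j$ and $\dot\sigma/\sigma\to-\omega$. So all the required inequalities hold strictly at some time $T$. A run is an Euler scheme for this smooth flow in the logits. It converges uniformly on bounded time intervals as the largest step tends to zero. ∎

### A.3 The Slack Budget

Let $\kappa>0$, and consider a run that starts in the funnel with steps at most $\bar\eta$. By (6), $\sigma^+\le e^{-\eta\omega/2}\sigma$ and $x^+\le e^{-\eta\Delta/2}x$. So the run stays in the funnel as long as it is interior. Up to its first non-interior iterate,
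$$\sum_{i<k}\eta_i\varepsilon_i=O(1),\qquad x_k\asymp x_0e^{-\Delta t_k}. \tag{9}$$

Put $Q_k=\prod_{i<k}p_i$. The factor $p_i$ is positive if $\sigma_{i+1}>0$ or if $\eta_i$ is small. Unrolling (6) gives
$$\frac{\sigma_k}{Q_k}=\sigma_0-\sum_{i<k}\frac{K_i\eta_i^2x_i}{Q_{i+1}}. \tag{10}$$
By (9), $Q_k\le Ce^{-\omega t_k}$. Moreover,
$$Q_k\asymp e^{-\omega t_k}\quad\text{if all }\eta_i\le\frac1{4\omega}\text{ and }\sum_{i<k}\eta_i^2\le1. \tag{11}$$

If $\rho<1$, then $p\le x^+/x\le1$ in the funnel. The ratio $u=\sigma/x$ therefore satisfies
$$u^+\le u-K\eta^2. \tag{12}$$

## B Proofs of Section 4

We use the following consequence of the Cauchy–Schwarz inequality, applied to tails:
$$\sum_k(E_{k+1}-E_k)^2<\infty\quad\Longrightarrow\quad E_k=o(\sqrt k). \tag{13}$$

### B.1 Proof of Theorem 4.1

**Steps are bounded.** Consider a convergent safe run. Since $x_k\to0$, (7) forces $t_k\to\infty$, and then $x_j/x\to0$ for $j\ne j_0$. Both $z$ and $z^+$ tend to zero, so the remainder in (8) is $o(\eta\varepsilon)$. For $\eta\ge1$ we have $h(\eta\Gamma_j)\asymp\eta$. Thus any late step with $\eta\ge1$ satisfies
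$$0<\sigma^+\le\sigma-\eta(\sigma+x)/C.$$
The steps are therefore bounded. After discarding finitely many iterates, Section A.3 applies.

**Lower bounds for $\rho\le1$.** The left side of (10) is positive for all $k$. Hence
$$\sum_k\eta_k^2e^{(\omega-\Delta)t_k}<\infty. \tag{14}$$
If $\rho=1$, then (13) gives $t_k=o(\sqrt k)$. The claim follows from $\varepsilon_k\gtrsim x_k\asymp e^{-\Delta t_k}$.

If $\rho<1$, put $E_k=e^{(\omega-\Delta)t_k/2}$. Bounded steps give $E_{k+1}-E_k\le C\eta_kE_k$, so $E_k=o(\sqrt k)$. The claim follows from $\varepsilon_k\gtrsim E_k^{-2\rho/(1-\rho)}$.

**Lower bound for $\rho>1$.** The function $1-\omega\eta-e^{-\Delta\eta}$ is strictly concave and vanishes at zero with positive slope. It is positive exactly on an interval $(0,\eta^\star)$, and
$$q=1-\omega\eta^\star=e^{-\Delta\eta^\star}.$$
By (9), it suffices to show $\limsup_kt_k/k\le\eta^\star$.

Otherwise, $t_k-k\eta'$ is unbounded above for some $\eta'>\eta^\star$. Its increments are bounded, so infinitely many $k$ satisfy both $t_k\ge k\eta'$ and $\eta_k\ge\eta'$. For these $k$, positivity of $\sigma_{k+1}$ in (6) gives $\sigma_k\gtrsim x_k$. The AM–GM inequality and (9) then yield
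$$e^{-\Delta t_k}\lesssim\sigma_k\le\sigma_0Q_k\le\sigma_0\big(1-\omega t_k/k+O(1/k)\big)^k .$$
Take $k$-th roots and pass to a limit point $\tau\ge\eta'$ of $t_k/k$. We obtain $e^{-\Delta\tau}\le1-\omega\tau$, which contradicts $\tau>\eta^\star$.

**Attainability for $\rho\le1$.** Enter the funnel by Lemma A.2 and restart the clock. Let
$$\xi_k=\frac{\xi}{\sqrt{k+2}\,\log(k+2)}$$
with $\xi>0$ small. If $\rho=1$, take $\eta_k=\xi_k$. If $\rho<1$, choose $\eta_k$ so that $E_{k+1}-E_k=\xi_k$, which gives $\eta_kE_k\le C\xi_k$.

In both cases the sum in (14) is $O(\xi^2)$, and (11) applies. For small $\xi$, induction in (10) gives $\sigma_k/Q_k\ge\sigma_0/2$. The run is therefore safe, with $\varepsilon_k\lesssim e^{-\Delta t_k}$. The stated rates follow from $\sum_{i<k}\xi_i\asymp\sqrt k/\log k$.

**Attainability for $\rho>1$.** Fix $\eta_1<\eta^\star$. By concavity, $1-\omega\eta-e^{-\Delta\eta}\ge\eta/C$ on $[0,\eta_1]$. Suppose that $\pi\in\mathcal F_\iota$ and $x\le\iota\sigma$, with $\iota$ small in terms of $\eta_1$. Then for all $\eta\le\eta_1$,
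$$\frac{\sigma^+}{\sigma}=1-\omega\eta+O(\iota\eta)\ge\frac{x^+}{x}+\frac\eta C. \tag{15}$$
This region is thus invariant, and Lemma A.2 shows that it can be reached. Under a constant step $\eta\le\eta_1$, the quantities $\varepsilon$, $x/\sigma$ and $x_j/x$ for $j\ne j_0$ all tend to zero. So the run enters the corresponding region for every smaller $\iota$.

We may therefore raise the step toward $\eta^\star$ in stages. Then $\varepsilon_k\sim\lambda^\star\sigma_k$ and $\sigma_{k+1}/\sigma_k\to q$. ∎

### B.2 Proof of Corollary 4.2

Small constant steps reach the funnel by Lemma A.2. If $\rho>1$, apply (15), which does not use the sign of $\kappa$. If $\kappa<0$, then for small $\eta$, (6) gives $\sigma^+>0$ and $\sigma^++x^+\le(1-\eta/C)(\sigma+x)$. In the remaining case, a safe run would satisfy (14), which is impossible for a constant step. ∎

### B.3 Proof of Theorem 4.3

**The accepted step.** Let $\pi$ be in the funnel with $\sigma\le x$. By (3) and $w=-\Gamma+O(\varepsilon)$, both $\|w\|^2$ and $\langle A_r,w\rangle$ have order $x$. The first trial step thus has order $\sqrt{\delta/x}$.

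For $\eta\le\bar\eta$, the KL term in (4) is $O(\eta^2x)$, and $|\hat\sigma-\sigma|=O(\eta\sigma+\eta^2x)$. For $\hat\sigma>0$, the barrier term is at most $\beta(\hat\sigma-\sigma)^2/\sigma$. Hence every trial step with $\eta^2x\le\min\{\delta,\sigma\}/C$ passes the test. Conversely, $\hat\sigma>0$ forces $\eta^2x\le C\sigma$, by Lemma 3.2. An accepted step of size at most $\bar\eta$ therefore satisfies
$$\eta^2\asymp\min\{\delta,\sigma\}/x. \tag{16}$$

By (12), the condition $\sigma\le x$ persists. Once $\sigma\le\delta$, we have $\eta^2\asymp u$, and (12) gives $u^+\le(1-1/C)u$. As long as the iterates are interior and the steps are at most $\bar\eta$, it follows that
$$\sum_{i\ge k}\eta_i=O(\sqrt{u_k})\qquad\text{if }\sigma_k\le\delta. \tag{17}$$

**Part 1.** By Section B.1, a convergent safe run is eventually in the funnel, has bounded steps, and has $t_k\to\infty$. Also $\sigma_k\to0$ and $u_k\lesssim e^{-(\omega-\Delta)t_k}\to0$. This contradicts (17).

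**Part 2.** On a compact set of interior policies, $\langle A_r,w\rangle\asymp1$ and the left side of (4) is $O(\eta^2)$. The accepted steps there have order $\sqrt\delta$. For small $\delta$, Lemma A.2 thus brings the run into the funnel with $\sigma\le x$ and $\sigma\asymp x\asymp1$, uniformly in $\delta$. Restart the clock there.

Put $\nu=\Delta/(2\omega-\Delta)=\beta/(2\beta_c-\beta)<1$, and fix $\nu'\in(\nu,1)$. Stop the run if it leaves the interior or if $x_k<\delta^{\nu'}$. Until then, steps are $O(\delta^{(1-\nu')/2})$ and $t_k=O(\log(1/\delta))$. So $\sum_i\eta_i^2=o(1)$, and (11) and (16) apply.

While $\sigma_i>\delta$, we have $\eta_i\asymp\sqrt\delta\,e^{\Delta t_i/2}$. If this holds for all $i<k$, then (10) gives
$$\sigma_0-\frac{\sigma_k}{Q_k}\asymp\sqrt\delta\sum_{i<k}\eta_ie^{(\omega-\Delta/2)t_i}\asymp\sqrt\delta\,\big(e^{(\omega-\Delta/2)t_k}-1\big). \tag{18}$$
If $\sigma_k>0$, this implies
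$$e^{t_k}\lesssim\delta^{-1/(2\omega-\Delta)},\qquad\text{that is,}\qquad x_k\gtrsim\delta^\nu. \tag{19}$$
One further step preserves (19) up to a factor $1+o(1)$, so the cutoff $\delta^{\nu'}$ is not reached. Since the steps are $\Omega(\sqrt\delta)$, there is a first index $k_1$ with $\sigma_{k_1}\le\delta$, and (19) holds there.

Because $\omega>\Delta$,
$$\sigma_{k_1}/Q_{k_1}\le C\delta^{1-\omega/(2\omega-\Delta)}=o(1).$$
The left side of (18) is therefore at least $\sigma_0/2$ at $k_1$, which gives the reverse of (19). Thus $\varepsilon_{k_1-1}\asymp x_{k_1}\asymp\delta^\nu$.

If $\pi_{k_1}$ is interior, (17) bounds the time remaining before the stop by $O(\delta^{(1-\nu)/2})$. So $x$ changes only by a factor $1+o(1)$, and again the cutoff is not reached. This proves part 2.

**Part 3.** If the transitions ignore the action, then $d_\pi(s)$ does not depend on $\pi$. By (1), $\sigma^+=\hat\sigma>0$, so all iterates are interior. They converge by (7) and (17). Since $u_k\to0$, the limit has zero slack. ∎

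### B.4 Proof of Theorem 4.4

Call the steps (2) *ascent steps*. A *phase* is a maximal stretch of ascent steps or of recovery steps. Fix a small $\iota<b-b_{\mathrm H}$. Constants are independent of $\eta$ until the final part of the proof.

**A global representation.** The denominator in (2) is continuous on the compact set of safe policies. If it vanished at $\pi$, then $\sigma=0$ and $A_c=0$ on the support of $\pi$. By (1), some deterministic policy would then have cost $b$. So $\lambda$ and $w$ are uniformly bounded.

Write $w=-A_c$ for recovery steps, and let $Z(s)$ be the normalizer of $\pi e^{\eta w}$. Expanding (1), with state occupancies bounded below, gives
$$V_f(\pi^+)-V_f(\pi)=\eta\langle A_f,w\rangle+O(\eta^2\|w\|^2),\qquad \log Z(s)=O(\eta^2\|w\|^2). \tag{20}$$
For small $\eta$, an ascent step raises $V_r$, and a recovery step lowers $V_c$, by at least $\eta\|w\|^2/2$. Hence $\sum\eta\|w\|^2=O(1)$ within each phase.

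Let $t$ be $\eta$ times the number of ascent steps so far. Each completed ascent phase after the first lowers the slack by at least $b-b_{\mathrm H}$, at bounded speed. So there have been $O(1+t)$ phases.

Let $N$ start at zero, and let it change by $\eta(\lambda-\lambda^\star)$ in an ascent step and by $\eta$ in a recovery step. Summing the updates of $\log\pi$ and using (5) and (20), we obtain
$$\log\pi=-t\Gamma-Nc-Lv+O(1+\eta t) \tag{21}$$
for some vector $v$. For any occupancy measure $\bar d$, we have $(d_\pi-\bar d)^\top Lv=0$ and $(d_\pi-\bar d)^\top\log\pi\ge-\log|\mathcal A|$. Therefore
$$t\,\Gamma^\top(d_\pi-\bar d)+N\,c^\top(d_\pi-\bar d)\le C(1+\eta t). \tag{22}$$

**(a) Recovery ends.** Take $\bar d$ of minimal cost in (22). As long as $V_c>b_{\mathrm H}$, we get $N\le C(1+t)$. During recovery, $t$ is fixed and $N$ grows by $\eta$ per step. So each recovery phase ends, and $t\to\infty$.

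**(b) Ascent approaches the constraint.** Start at an ascent iterate with values $(t_0,N_0)$. While $\sigma>\iota/2$, (3) and (20) give
$$\log(\sigma^+/\sigma)=-\eta\lambda/\beta+O(\eta^2\|w\|^2).$$
Thus $\sum\eta\lambda=O(1)$ over this stretch, and $N=N_0-\lambda^\star(t-t_0)+O(1)$. On the other hand, (22) with $\bar d=d^\star$ gives $-N\le C(1+\eta t)$. For small $\eta$, the stretch therefore lasts time $O(1+t_0+|N_0|)$. It ends with $\sigma\in[\iota/4,\iota/2]$.

**(c) Late iterates near the constraint lie in the funnel.** Suppose $0<\sigma\le\iota/2$. By nondegeneracy, some $\bar d$ supported on $B$ has the same cost as $d_\pi$. Then (22) gives $\Gamma^\top d_\pi\le C(1/t+\eta)$. For large $t$ and small $\eta$, the policy is thus close to $\pi^\star$, and $\log\pi$ is bounded on $B$.

Restricting (21) to $B$ and inverting the basis gives $(N,v)=O(1+\eta t)$. Off $B$, we then obtain $\log x_j=-t\Gamma_j+O(1+\eta t)$. Hence $\pi\in\mathcal F_\iota$ and $\log(1/x)\asymp t$.

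**The cycles.** In the funnel, for small $\eta$, (6) gives
$$u^+=u\,e^{-\Theta(\eta)}-\Theta(\eta^2). \tag{23}$$
Together with (b) and (c), this shows that every ascent phase ends. Now fix $\eta$, and let $T_n$ be the value of $t$ at the $n$-th recovery, with $n$ large.

By (c), this recovery starts with $|N|=O(T_n)$. By (a), it takes $O(T_n)$ steps. By (b) and (c), the next ascent phase reaches the funnel at a time $t\asymp T_n$, with $\log u\asymp T_n$. By (23), it ends after a further time of order $T_n$. Thus
$$(1+1/C)\,T_n\le T_{n+1}\le CT_n .$$
The iteration count during the $n$-th cycle is therefore of order $T_n$. This proves part 1.

At the last step of a late ascent phase, (6) shows that the slack before the step and the violation after it are both $O(\eta^2x)=e^{-\Omega(T_n)}$. Near $\pi^\star$, one recovery step lowers the cost by $\Theta(\eta)$. So each late cycle has at most one unsafe iterate, and the violations are summable. This proves part 2.

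The iterate before that last step is safe and has gap $e^{-\Omega(T_n)}$. At the end of each recovery, (5) gives $\varepsilon\ge\lambda^\star(b-b_{\mathrm H})$. This proves part 3. ∎

### B.5 Proof of Proposition 4.5

The optimum is the uniform policy, with multipliers $1$ and $R$. The slacks are $\sigma_1=\frac13-\pi(1)$ and $\sigma_2=\pi(2)-\frac13$, and $\varepsilon=\sigma_1+R\sigma_2$. Put $\omega=1/\beta_1$.

The two cost advantages are linearly independent, so $(\lambda_1,\lambda_2)=(1,R)+O(\varepsilon)$. The equations for $w$ become
$$\pi(1)w(1)=(\omega+O(\varepsilon))\sigma_1,\qquad \pi(2)w(2)=-(R\omega+O(\varepsilon))\sigma_2 .$$
Since $w$ is centered, $|w|\asymp\varepsilon$.

Along a convergent safe run, the differences of logits converge, so $\eta\varepsilon\to0$. Taylor expansion then gives $0<\varepsilon^+\le(1-\eta/C)\varepsilon$ for all late steps. Hence the steps are bounded and $\sum_k\eta_k\varepsilon_k<\infty$.

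The normalizer of $\pi e^{\eta w}$ is $1+\Theta(\eta^2\varepsilon^2)$. It lowers both $\pi(1)$ and $\pi(2)$, so
$$\sigma_1^+\ge(1-\omega\eta-C\eta\varepsilon)\sigma_1,\qquad \sigma_2^+\le(1-R\omega\eta+C\eta\varepsilon)\sigma_2-\eta^2\sigma_1^2/C .$$
The second inequality and $R>2$ force $\omega\eta_k\le1/2$ eventually.

Discard finitely many iterates and put $M_k=\prod_{i<k}(1-\omega\eta_i)$. The first inequality gives $\sigma_{1,k}\gtrsim M_k$. By Bernoulli's inequality, $1-R\omega\eta\le(1-\omega\eta)^R$. Unrolling the second inequality as in (10) therefore yields
$$\sum_k\eta_k^2M_k^{2-R}<\infty .$$
The sequence $E_k=M_k^{1-R/2}$ has increments $O(\eta_kE_k)$, so $E_k=o(\sqrt k)$ by (13). Since $\varepsilon_k\gtrsim M_k=E_k^{-2/(R-2)}$, the claim follows. ∎
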